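# A Short Proof of Convergence for Generalized Boosting Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Bickel, Ritov and Zakai on relaxed Gauss-Southwell minimization, which underlies their convergence and consistency results for boosting. A single bound on the slope of the objective along a search line yields both conclusions of the theorem, the uniform gain per step and the uniform convergence. The plain and the penalized algorithm are treated together. The same bound gives a polynomial rate when the curvature is bounded away from zero.

**Keywords:** boosting, Gauss-Southwell algorithm, greedy approximation, inexact line search

## 1. Introduction

Let $(X,Y)$ be a random pair with $Y\in\{-1,1\}$, let $\mathcal H$ be a set of base classifiers, and let $W$ be a convex loss. Boosting tries to minimize $w(F)=EW(YF(X))$ over the span of $\mathcal H$ by adding a multiple of one base classifier at a time. The span is usually infinite dimensional, the level sets of $w$ may be unbounded, and the infimum need not be attained.

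Bickel, Ritov and Zakai (2006, Theorem 1), henceforth BRZ, showed that curvature conditions on $w$ nevertheless force convergence, even if each step achieves only a fixed fraction of the best available gain. Their bounds on the error and on the gain per step are uniform over all runs of the algorithm. This uniformity lets them treat the sample algorithm as a relaxed run of the population algorithm. Their proof takes twenty-four numbered displays. It builds a sequence of comparison points and tolerances, runs a double induction over stages and steps, and finally recovers the gain per step from the rate of convergence.

Several related arguments are known. Zhang and Yu (2005) compare the iterates with a reference function in the $\ell_1$ norm of the coefficients, under summability conditions on the steps. Bartlett and Traskin (2007) use a variant of the BRZ argument to prove the consistency of AdaBoost. DeVore and Temlyakov (1996) analyze matching pursuit by playing the relative growth of an $\ell_1$ norm against the relative decrease of the error. Temlyakov (2012, Theorem 5.2) does the same for smooth convex objectives with a prescribed step rule.

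The work closest to ours is that of Mukherjee, Rudin and Schapire (2013, Section 3.1), who apply this bookkeeping to the $\ell_1$ distance from an AdaBoost iterate to a sublevel set. We take both the distance and the bookkeeping from them. They bound the growth of the distance by the step length, and the step length by the gain, using the explicit form of the AdaBoost step. In the generality of BRZ the gain does not control the step length (Remark 3 below). What we add is a direct bound on the growth of the distance by the *change of slope* along the step. It holds for every admissible step, however long.

This paper has two aims:

1. To prove the whole BRZ theorem from one elementary lemma, using one sublevel set at a time and no estimate of the step lengths.
2. To obtain an explicit gain function and, under uniform curvature bounds, a polynomial rate.

Section 2 states the theorem, and Section 3 draws consequences for boosting. The proofs are in the appendices and use only calculus and convexity.

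## 2. The Gauss-Southwell Theorem

Throughout, $w$ is a real convex function on a vector space $\mathbb H$, with $\inf w>-\infty$. The set of directions $\mathcal H=-\mathcal H\subset\mathbb H$ has linear span $\mathcal F_\infty$. Fix a starting point $f_1\in\mathbb H$ and put

$$
\mathcal A=f_1+\mathcal F_\infty,\qquad \omega=\inf_{f\in\mathcal A}w(f).
$$

From now on $f$ and $g$ range over $\mathcal A$, and $h$ over $\mathcal H$. As in BRZ, the Gâteaux derivative $w'(f;\cdot)$ is assumed to exist as a linear functional on $\mathcal F_\infty$. The second derivative $w''(f;h)$ of $t\mapsto w(f+th)$ at $0$ is also assumed to exist. We measure distances by

$$
\|g-f\|_*=\inf\Big\{\sum_j|a_j| :\ g-f=\sum_j a_jh_j\ \text{(a finite sum)},\ h_j\in\mathcal H\Big\}.
$$

Given $\alpha\in(0,1]$ and $\gamma\ge0$, a *run* is any sequence $f_{m+1}=f_m+\lambda_mh_m$, with $\lambda_m\in\mathbb R$ and $h_m\in\mathcal H$, such that

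$$
w(f_{m+1})+\gamma\lambda_m^2\ \le\ \alpha\inf_{\lambda,h}\big\{w(f_m+\lambda h)+\gamma\lambda^2\big\}+(1-\alpha)w(f_m). \tag{1}
$$

**Algorithm I** is the case $\gamma=0$, and **Algorithm II** is the case $\gamma>0$. Taking $\lambda=0$ in (1) shows that $w(f_m)$ is nonincreasing. By symmetry of $\mathcal H$ we may take $\lambda_m\ge0$.

The curvature conditions keep their original labels.

**GS1.** GS2 holds, and $\inf\{w''(f;h): a<w(f)<b\}>0$ whenever $\omega<a<b<\infty$.

**GS2.** $\sup\{w''(f;h): w(f)<b\}<\infty$ for every $b<\infty$.

**Theorem 1 (Bickel, Ritov and Zakai)** *Consider Algorithm I under* GS1*, or Algorithm II under* GS2*. There are a sequence $c_m\to0$ and a strictly increasing function $\xi:(\omega,w(f_1)]\to(0,\infty)$ such that every run satisfies*

$$
w(f_m)\le\omega+c_m
$$

*and, whenever $w(f_m)>\omega$,*

$$
w(f_m)-w(f_{m+1})\ge\xi(w(f_m)).
$$

*For given $w$ and $\gamma$, both $c_m$ and $\xi$ are determined by $\alpha$, $f_1$ and $\mathcal H$.*

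Appendix A contains the proof.

**Remarks:**

1. BRZ write the limit as $\omega_0=\inf_{\mathcal F_\infty}w$. Their proof starts the algorithm in $\mathcal F_\infty$, and then $\omega=\omega_0$. Equality also holds for every $f_1$ if $\mathcal F_\infty$ is dense in a vector topology for which $w$ is continuous. Some such proviso is needed, because a run never leaves $\mathcal A$: consider $w(x,y)=x^2+y^2$, $\mathcal H=\{\pm(1,0)\}$ and $f_1=(0,1)$. The linear independence assumed by BRZ is not needed.

2. BRZ attach the condition "$c_m>0$" to the second conclusion. It has to be read as $w(f_m)>\omega$, since a run that has reached the infimum cannot gain.

3. Let $w(x)=(|x|-L)_+^3$ on $\mathbb R$, with $\mathcal H=\{\pm1\}$ and $\alpha=1/2$. Here $w''=6w^{1/3}$, so the constants in GS1 do not depend on $L>0$. Algorithm I may jump from $-L-2$ to $L+1$, a step of length $2L+3$ with gain $7$. Thus the gain and the curvature constants do not bound the step length. Inequality (27) of BRZ is such a bound. It is derived for search lines that stay above a given level, but their (30) applies it to all earlier steps. Our proof does not have to distinguish steps that cross a valley from the others.

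## 3. Consequences for Boosting

Let $\mathcal H$ consist of classifiers, so that $h^2\equiv1$, and start in $\mathcal F_\infty$. If $W$ is convex, bounded below and twice continuously differentiable, then $w(F)=EW(YF(X))$ has

$$
w''(F;h)=EW''(YF(X)).
$$

For $W(t)=e^{-t}$ this equals $w(F)$, and for $W(t)=t^2-2t$ it equals $2$. In both cases GS1 holds for every distribution of $(X,Y)$. For the logistic loss $W''$ is bounded, so GS2 holds.

BRZ use the first conclusion of Theorem 1 to prove convergence of population boosting to the Bayes rule. Their consistency argument for the sample algorithm also asks, in its condition G2, for a strictly increasing gain function. Formula (6) below supplies one.

The error bound (12) of BRZ, relative to a fixed comparison point, has order $(\log m)^{-1/2}$. Our lemma gives a power of $m$, by the method of DeVore and Temlyakov (1996) and Mukherjee et al. (2013).

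**Corollary 2** *Suppose that $0<\beta\le 2\gamma+w''(f;h)\le B<\infty$ whenever $w(f)\le w(f_1)$, and let $K=4B/(\alpha\beta)$. For every $g\in\mathcal A$ with $r=w(f_1)-w(g)>0$, every run satisfies*

$$
w(f_{m+1})-w(g)\le r\left(\frac{2B\|g-f_1\|_*^2}{\alpha r m}\right)^{1/(2K+2)},\qquad m\ge1.
$$

This is proved in Appendix B. The exponent is not optimized, and the papers just cited obtain better ones for their particular algorithms.

## 4. Conclusions

The gain of a step bounds the slope of the objective on the relevant part of every search line. That slope in turn bounds how far the step can move away from a sublevel set. Since the total gain is finite, all runs stay within a fixed distance of the sublevel set for as long as their values exceed its level by a fixed margin. Convexity then forces a fixed gain at each step, and uniform convergence follows by counting steps.

## Appendix A. Proof of Theorem 1

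Let $\ell$ be a level for which $\{g: w(g)\le\ell\}$ is nonempty, and let

$$
D(f)=\inf\{\|g-f\|_*:\ w(g)\le\ell\}.
$$

Then $D$ is finite, vanishes where $w\le\ell$, and satisfies $|D(f+th)-D(f)|\le|t|$. For a given run, write $D_m=D(f_m)$ and $d_m=w(f_m)-w(f_{m+1})$.

**Lemma 3** *Let $0<\beta\le B<\infty$. Suppose that $2\gamma+w''(f;h)$ is at most $B$ when $w(f)\le w(f_1)$, and at least $\beta$ when $\ell<w(f)\le w(f_1)$. Put $\sigma_m=(2Bd_m/\alpha)^{1/2}$. Then*

$$
w(f_m)-\ell\le\sigma_mD_m, \tag{2}
$$

$$
D_{m+1}\le D_m+2\sigma_m/\beta. \tag{3}
$$

**Proof of Lemma 3:** Let $\varphi_h(t)=w(f_m+th)+\gamma t^2$. Both inequalities come from the slope bound

$$
|\varphi_h'(t)|\le\sigma_m\qquad\text{whenever }\varphi_h(t)\le w(f_m). \tag{4}
$$

This is the standard descent estimate. Put $p=|\varphi_h'(t)|$ and move downhill from $t$. Until the slope vanishes we have $\varphi_h\le w(f_m)\le w(f_1)$, and hence $\varphi_h''\le B$. So $\varphi_h$ falls by at least $\int_0^{p/B}(p-Bs)\,ds=p^2/(2B)$. By (1), $\varphi_h\ge w(f_m)-d_m/\alpha$ everywhere. Thus $p^2/(2B)\le d_m/\alpha$, which is (4).

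To prove (2), let $w(g)\le\ell$ and $g-f_m=\sum_j a_j\tilde h_j$ with $\tilde h_j\in\mathcal H$. Convexity and (4) at $t=0$ give

$$
w(f_m)-\ell\le-w'(f_m;g-f_m)\le\sigma_m\sum_j|a_j|.
$$

Now take the infimum over $g$ and its representations.

To prove (3), suppose that $u=D_{m+1}-D_m>0$, and write $\varphi=\varphi_{h_m}$. By (1) and convexity, $\varphi\le w(f_m)$ on $[0,\lambda_m]$. The Lipschitz property of $D$ shows that $u\le\lambda_m$, and that $D(f_m+th_m)>D_{m+1}-u\ge0$ for $t\in(\lambda_m-u,\lambda_m)$. On this last stretch of the step we therefore have $\ell<w(f_m+th_m)\le w(f_1)$, and so $\varphi''\ge\beta$. By the mean value theorem and (4),

$$
\beta u\le\varphi'(\lambda_m)-\varphi'(\lambda_m-u)\le2\sigma_m. \qquad\blacksquare
$$

**Proof of Theorem 1:** We may assume that $\Delta=w(f_1)-\omega>0$. Fix $v\in(\omega,w(f_1)]$, and put $\varepsilon=(v-\omega)/2$ and $\ell=\omega+\varepsilon$. Take for $B$ and $\beta$ the supremum and the infimum of $2\gamma+w''$ over the respective sets in Lemma 3. Then $B<\infty$ by GS2, and $\beta>0$ by GS1 or because $\gamma>0$.

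Suppose that $w(f_m)\ge v$. For $k\le m$, (2) gives $1\le\sigma_kD_k/\varepsilon$. In particular $D_k>0$, and (3) yields

$$
D_{k+1}\le D_k\Big(1+\frac{2\sigma_k^2}{\beta\varepsilon}\Big)\le D_k\exp\Big(\frac{4Bd_k}{\alpha\beta\varepsilon}\Big). \tag{5}
$$

The gains $d_k$ sum to at most $\Delta$, so $D_m\le D_1\exp\{4B\Delta/(\alpha\beta\varepsilon)\}$. Using $\sigma_m\ge\varepsilon/D_m$ once more,

$$
d_m=\frac{\alpha\sigma_m^2}{2B}\ \ge\ \xi(v):=\frac{\alpha\varepsilon^2}{2BD_1^2}\exp\Big(-\frac{8B\Delta}{\alpha\beta\varepsilon}\Big)>0. \tag{6}
$$

Nothing in $\xi(v)$ depends on the run. As $v$ increases, $\varepsilon$ increases strictly, $\beta$ does not decrease, and $D_1$ does not increase. Hence $\xi$ is strictly increasing. Taking $v=w(f_m)$ gives the second conclusion.

For the first, let $c_m$ be the supremum of $w(f_m)-\omega$ over all runs. If $w(f_m)\ge v$, then (6) applies to each of the first $m$ steps, so $m\xi(v)\le\Delta$. Hence $c_m\le v-\omega$ for all $m>\Delta/\xi(v)$. Since $v$ may be arbitrarily close to $\omega$, we have $c_m\to0$. $\blacksquare$

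## Appendix B. Proof of Corollary 2

Apply Lemma 3 with $\ell=w(g)$, and put $e_k=w(f_k)-\ell$, so that $e_1=r$. We may assume that $e_{m+1}>0$. For $k\le m$, the derivation of (5) with $e_k$ in place of $\varepsilon$ gives $D_{k+1}\le D_k\exp(Kd_k/e_k)$. Also $e_{k+1}=e_k-d_k\le e_k\exp(-d_k/e_k)$. Thus $D_ke_k^K$ is nonincreasing, and $D_k\le\|g-f_1\|_*(r/e_k)^K$. By (2),

$$
r\ \ge\ \sum_{k=1}^m d_k\ \ge\ \sum_{k=1}^m\frac{\alpha e_k^2}{2BD_k^2}\ \ge\ \frac{m\alpha r^2}{2B\|g-f_1\|_*^2}\Big(\frac{e_{m+1}}{r}\Big)^{2K+2}.
$$

Solving for $e_{m+1}$ gives the claim. $\blacksquare$
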